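# Collinear Lags in the Distributed Lag Approach to the Generalized Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed lag approach estimates the dynamic common component of a panel by regressing each series on principal components and their lags. Its theory requires the stacked factors to have a nonsingular variance matrix. With fewer shocks than ARMA factors, this fails once enough lags are included. We remove the requirement. We assume strong ARMA factors, fixed and known numbers of factors and lags, bounded lag coefficients, a weakly dependent linear idiosyncratic process independent of the factors, and $\sqrt n/T\to0$. Least squares keeps its rate, but it can report a weak common component where there is none. If $n=O(T)$, its confidence interval can have coverage arbitrarily close to zero near singularity. Under a non-degeneracy condition, we construct an interval that is asymptotically valid uniformly over singular, nearly singular and nonsingular models. Finally, with at least two factors and one lag, we show that an interval can be uniformly valid and uniformly of length $O_P(n^{-1/2}+T^{-1/2})$, without knowledge of the model bounds, if and only if $n/T$ has no limit point in $(0,\infty)$.

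***Index terms:*** Generalized Dynamic Factor Model, weak common component, singular ARMA processes, uniform inference

## 1 Introduction

Let $(y_{it})$ be a zero mean stationary panel of $n$ series following the Generalized Dynamic Factor Model of Forni et al. (2000), with $q$ common shocks. Gersing (2024) proposes to write its dynamic common component $\chi_{it}$ as a finite distributed lag of the $r$ static factors $F_t$:

$$
y_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=\beta_ix_t,\qquad x_t=(F_t',\dots,F_{t-p}')'. \tag{1}
$$

Projection on $F_t$ gives the canonical decomposition of Gersing et al. (2026),

$$
\chi_{it}=C_{it}+e^\chi_{it},\qquad C_{it}=\Lambda_iF_t,\qquad \mathbb E[F_te^\chi_{it}]=0, \tag{2}
$$

into a static and a weak common component. Both are estimated by least squares on principal components, and $q$ never has to be determined.

There is a tension between the justification of (1) and its asymptotic theory. For $q=r$, a representation in lags of $F_t$ needs a minimum phase assumption. For $q<r$, the case that Gersing (2024) regards as empirically typical, it holds generically, because $F_t$ is then generically a singular autoregression (Anderson et al., 2016). But the lags of a singular autoregression are linearly dependent, while consistency and asymptotic normality are proved under $\Gamma_x:=\mathbb E[x_tx_t']>0$. In practice the regression still runs, since estimation error in the factors fills the missing directions.

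We ask what this regression estimates when the lags are collinear, or nearly so, and whether inference on $\chi_{it}$ is possible without knowing which case applies. Put $\delta=n^{-1/2}+T^{-1/2}$. Our results hold for fixed and known $r$ and $p$, with $\sqrt n/T\to0$, under Assumptions E1–E4 below. These require strong ARMA factors, bounded $\beta_i$, an independent and weakly dependent linear idiosyncratic process, and a non-degenerate target. They do not restrict the rank or the small eigenvalues of $\Gamma_x$.

Firstly, we expand the least squares estimator uniformly in $\Gamma_x$. Its error remains $O_P(\delta)$. However, when $T/n\to\infty$ it can produce a spurious weak common component whose total variance is as large as that of a genuine one. When $n=O(T)$, the worst-case coverage of its interval tends to zero as the model bounds are relaxed.

Secondly, we give a corrected estimator and a closed-form interval with uniform asymptotic coverage. Neither uses $q$, the rank of $\Gamma_x$, or the model bounds. For every fixed factor process the coverage is asymptotically exact, and the estimator is asymptotically at least as accurate as least squares.

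Thirdly, for $r\ge2$ and $p\ge1$ we determine when uniform coverage is compatible with length $O_P(\delta)$. It is when $n/T\to0$ and when $n/T\to\infty$. It is not, for any procedure, when $n$ and $T$ are proportional.

The closest earlier work concerns redundant factor estimates. Karabiyik et al. (2017) and Karabiyik and Westerlund (2021) study regressions on more cross-sectional averages than there are factors. Rescaling the redundant directions by $\sqrt n$ is an idea from that work, and the exactly singular case of our Theorem 1(i) is a counterpart of their analysis for lagged principal components. Fan and Liao (2022) obtain the rate $\delta$ with redundant diversified projections. Forni et al. (2025) prove consistency of impulse responses from singular autoregressions fitted to estimated common components. In these papers the singularity is exact, whereas the intervals of Bai and Ng (2006) and Gersing (2024) assume full rank. We know of no earlier interval for $\chi_{it}$ that covers both cases and the passage between them.

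Section 2 describes the collinearity. Section 3 contains the assumptions and results, and Section 4 works out two examples. Proofs are in the appendix.

## 2 Representation Theory: Signal and Noise in the Lags

Let $a(L)F_t=b(L)\varepsilon_t$, where $a$ is a scalar polynomial and $b$ is an $r\times q$ polynomial matrix. Then $x_t$ is a linear function of $p+1+\deg b$ consecutive values of $a(L)^{-1}\varepsilon_t$, so

$$
\operatorname{rank}\Gamma_x\le q\,(p+1+\deg b).
$$

If $q<r$, this is less than $r(p+1)$ for large $p$. If $F_t$ is a singular autoregression of order $p_0$, multiplying its equation by a vector orthogonal to the innovations shows that $\Gamma_x$ is singular for all $p\ge p_0$. These facts are familiar from Deistler et al. (2011). For instance, example (12) of Gersing (2024) satisfies $(1-2L)F_{1t}=(1-3L)F_{2t}$, so one lag is enough.

To describe the estimated regressors, let $\Lambda$ be the $n\times r$ matrix of loadings, let $\mathcal K=(\Lambda'\Lambda)^{-1}\Lambda'$, and put

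$$
u_t=\sqrt n\,\big((\mathcal K\xi_t)',\dots,(\mathcal K\xi_{t-p})'\big)',\qquad \Theta=\mathbb E[u_tu_t'],\qquad c_i=\sqrt n\,\mathbb E[u_t\xi_{it}].
$$

Up to rotation and a remainder, the stacked principal components equal $x_t+n^{-1/2}u_t$. The vector $c_i$ arises because series $i$, and the series correlated with it, are used to estimate the factors. Under our assumptions $\Theta$, $\Theta^{-1}$ and $c_i$ are bounded.

Choose $V$ with $V'\Theta V=I$ and $V'\Gamma_xV=\operatorname{diag}(\lambda_j)$. Multiply $x_t,u_t,c_i$ by $V'$ and replace $\beta_i$ by $\beta_iV'^{-1}$. We call this the *canonical basis* and use it in all expansions. In this basis put

$$
\Sigma=\operatorname{diag}\Big(\lambda_j+\frac1n\Big),\qquad \pi_j=\frac{n\lambda_j}{1+n\lambda_j},\qquad \Pi=\operatorname{diag}(\pi_j),\qquad \Psi=(I-\Pi)^{1/2}=(n\Sigma)^{-1/2}.
$$

Let $w_{jt}=x_{jt}/\sqrt{\lambda_j}$, with $w_{jt}=0$ if $\lambda_j=0$. The standardised regressor is

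$$
z_t=\Sigma^{-1/2}(x_t+n^{-1/2}u_t)=\Pi^{1/2}w_t+\Psi u_t,\qquad \mathbb E[z_tz_t']=I. \tag{3}
$$

Thus $\pi_j$ is the share of signal in direction $j$. The full rank theory has $\pi_j\to1$, exact collinearity gives $\pi_j=0$, and eigenvalues of order $1/n$ give the values in between.

We call a sequence of models *separated* if $n$ times the smallest nonzero eigenvalue of $\Gamma_x$ tends to infinity. Every fixed factor process, singular or not, gives a separated sequence.

## 3 Estimation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, and $\Gamma_\xi(h)=\mathbb E[\xi_t\xi_{t-h}']$. The panel is observed at $t=1-p,\dots,T$. Throughout, $n\to\infty$ and $T=T(n)$ satisfies $\sqrt n/T\to0$. Equivalently,

$$
\rho:=\sqrt n\,\delta^2\to0 .
$$

Note that $\delta\le\rho$. The assumptions involve one constant $\mathcal B$, which the statistician does not know.

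**Assumption E1 (Factors).** We have $a(L)F_t=b(L)\varepsilon_t$ and $\mathbb E[F_tF_t']=I_r$. The scalar polynomial $a$ has $a(0)=1$ and no zeros in $|z|<1+1/\mathcal B$. Both degrees and $q$ are at most $\mathcal B$. The $\varepsilon_t$ are i.i.d. with mean zero, variance $I_q$ and $\mathbb E\|\varepsilon_t\|^{16}\le\mathcal B$.

**Assumption E2 (Loadings).** Model (1) holds with $\max_j\|\beta_j\|\le\mathcal B$ and $\mu_r(\Lambda'\Lambda/n)\ge1/\mathcal B$. Moreover, $\mathbb E\|e_t^\chi\|^2\le\mathcal B$ and $\mathbb E\|\Lambda'e_t^\chi\|^2\le\mathcal B$.

**Assumption E3 (Idiosyncratic Component).** We have $\xi_t=\sum_{k\ge0}A_k\eta_{t-k}$ with $n\times n$ matrices $A_k$. The $\eta_{jt}$ are i.i.d., independent of $(\varepsilon_t)$, with mean zero, variance one and $\mathbb E\eta_{jt}^{16}\le\mathcal B$. Furthermore:

- (i) the absolute row and column sums of $A_k$ are at most $\mathcal Be^{-k/\mathcal B}$;
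- (ii) $\sum_h\Gamma_\xi(h)e^{-\mathrm ih\theta}\ge I_n/\mathcal B$ for all $\theta$;
- (iii) $\sum_k|\Gamma_\xi(h)_{jk}|^{1/2}\le\mathcal B$ for all $j$ and $|h|\le p$.

**Assumption E4 (Non-Degeneracy).** The series of interest has $\mathbb E\chi_{it}^2\ge1/\mathcal B$. For every unit vector $v$, the variable $v'\varepsilon_t$ has a density bounded by $\mathcal B$.

Let $\mathcal P(\mathcal B)$ be the set of models, together with a series $i\le n$ and a date $1\le t\le T$, that satisfy E1–E4. All stochastic orders are proved along arbitrary sequences of models, series and dates with $\mathcal B$ fixed, and are therefore uniform.

The bounds on $e_t^\chi$ correspond to those in Gersing (2024). Our dependence and moment conditions are more specific than the ones there, and they exclude time-varying heteroskedasticity. On the other hand, we do not need $\Gamma_x>0$, distinct eigenvalues of $\Lambda'\Lambda/n$, or $\sqrt T/n\to0$.

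### 3.1 Least Squares

Let $\widehat F_t=\widehat{\mathcal K}y_t$ be the first $r$ normalised principal components, with loadings $\widehat\Lambda_i$, and let $\widehat x_t$ stack their lags. With sums over $t=1,\dots,T$, put

$$
\widehat\Sigma=\frac1T\sum_t\widehat x_t\widehat x_t',\qquad \widehat m_i=\frac1T\sum_t\widehat x_ty_{it},\qquad \widehat\beta_i'=\widehat\Sigma^{-1}\widehat m_i .
$$

The distributed lag estimators are $\widehat\chi_{it}=\widehat\beta_i\widehat x_t$ and $\widehat e^\chi_{it}=\widehat\chi_{it}-\widehat\Lambda_i\widehat F_t$, with residuals $\widehat\xi_{it}=y_{it}-\widehat\chi_{it}$.

Let $\widetilde\Gamma_\xi(h)$ be the sample autocovariance matrix of the residuals, with entries of modulus less than $\vartheta$ set to zero. For $0\le k,l\le p$, let block $(k,l)$ of $\widehat\Theta$ be $n\widehat{\mathcal K}\widetilde\Gamma_\xi(l-k)\widehat{\mathcal K}'$. Let block $k$ of $\widehat c_i$ be the $i$-th column of $n\widehat{\mathcal K}\widetilde\Gamma_\xi(-k)$. Finally, for an integer bandwidth $\ell$, put

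$$
\widehat\Omega_i=\frac1T\sum_{s,t}\Big(1-\frac{|s-t|}{\ell}\Big)_+\widehat x_s\widehat\xi_{is}\widehat\xi_{it}\widehat x_t' .
$$

We require

$$
\ell\to\infty,\qquad \ell\rho\to0,\qquad \vartheta\to0,\qquad \sqrt\rho/\vartheta\to0. \tag{4}
$$

Let $\zeta$ be the $1-\alpha/2$ normal quantile, where $0<\alpha<1$. With these variance estimators, the interval of Gersing (2024) is

$$
I^{LS}_{it}=\widehat\chi_{it}\pm\zeta\Big(\tfrac1T\widehat x_t'\widehat\Sigma^{-1}\widehat\Omega_i\widehat\Sigma^{-1}\widehat x_t+\tfrac1n\widehat\beta_i\widehat\Theta\widehat\beta_i'\Big)^{1/2}.
$$

In the canonical basis define

$$
g_i=T^{-1/2}\sum_{s}\big(z_s\xi_{is}-\mathbb E[z_s\xi_{is}]\big),\qquad d_i=\Psi(c_i-\beta_i').
$$

In any basis, $\|d_i\|^2=(c_i-\Theta\beta_i')'(n\Gamma_x+\Theta)^{-1}(c_i-\Theta\beta_i')$.

**Theorem 1 (Least Squares without a Rank Condition).** *Let E1–E3 hold and $\sqrt n/T\to0$.*

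*(i) We have*

$$
\widehat\chi_{it}-\chi_{it}=T^{-1/2}g_i'z_t+n^{-1/2}\big(\beta_iu_t+d_i'z_t\big)+o_P(\delta)=O_P(\delta).
$$

*(ii) Suppose that no series has a weak common component, and take $\beta_j=(\Lambda_j,0,\dots,0)$ in the original basis. If $n/T\to0$, then*

$$
\frac nT\sum_t(\widehat e^\chi_{it})^2=\|d_i\|^2+o_P(1),\qquad \sum_{i=1}^n\frac1T\sum_t(\widehat e^\chi_{it})^2\ \ge\ \frac1n\sum_{i=1}^n\|d_i\|^2-o_P(1).
$$

*(iii) If $r\ge2$, $p\ge1$, $n=O(T)$ and (4) holds, then*

$$
\lim_{\mathcal B\to\infty}\ \limsup_{n\to\infty}\ \inf_{\mathcal P(\mathcal B)}\mathbb P\big(\chi_{it}\in I^{LS}_{it}\big)=0 .
$$

For a fixed $\Gamma_x>0$, the term in $d_i$ is a bias of order $1/n$, of the kind studied by Gonçalves and Perron (2014). Collinearity raises it to order $n^{-1/2}$.

In part (ii), the spurious variance is of order $1/n$ per series, so it cannot explain a large weak common component in a single series. It does matter for the panel total, because a genuine weak common component also has bounded total variance. Part (iii) uses models whose $\Gamma_x$ is positive definite but drifts towards singularity. It does not contradict the pointwise results of Gersing (2024).

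### 3.2 Uniformly Valid Intervals

We remove the noise from both sample moments, as is done in measurement error models (Fuller, 1987). The corrected second moment matrix estimates $\Gamma_x$, so its inverse must be regularised. For $0<\kappa\le1$ put

$$
\widehat S_\kappa=\widehat\Sigma-\frac{1-\kappa}{n}\widehat\Theta,\qquad \widehat S_0=\widehat\Sigma-\frac1n\widehat\Theta,\qquad \widehat W=\widehat S_\kappa^{-1}\widehat S_0\widehat S_\kappa^{-1},
$$

$$
\widetilde\beta_i'=\widehat W\Big(\widehat m_i-\frac1n\widehat c_i\Big),\qquad \widetilde\chi_{it}=\widetilde\beta_i\widehat x_t .
$$

The proposed interval is

$$
I_{it}=\widetilde\chi_{it}\pm\Big(\zeta\widehat\sigma_{it}+\frac{\zeta^2}{2}\widehat\tau_i\Big), \tag{5}
$$

where

$$
\widehat\sigma_{it}^2=\frac1T\widehat x_t'\widehat W\widehat\Omega_i\widehat W\widehat x_t+\frac1n\widetilde\beta_i\widehat\Theta\widetilde\beta_i',\qquad \widehat\tau_i^2=\frac{1}{nT}\,\mu_1\big(\widehat W\widehat\Omega_i\widehat W\widehat\Theta\big).
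$$

If an inverse or a square root does not exist, an interval is taken to be the real line. The term $\widehat\tau_i$ accounts for the product of the errors in $\widetilde\beta_i$ and $\widehat x_t$, which can be of first order near singularity. We require

$$
\vartheta/\kappa^4\to0,\qquad \kappa\,\frac{T}{n+T}\to0. \tag{6}
$$

For example, one may take $\vartheta=\rho^{17/36}$ and any $\kappa\to0$ with $\kappa\ge\rho^{1/9}$. These exponents are sufficient, and we have not optimised them. Let

$$
\Phi=\operatorname{diag}\Big(\frac{\pi_j}{(\pi_j+\kappa(1-\pi_j))^2}\Big),\qquad\text{so that}\quad \|\Phi\|\le1/\kappa .
$$

Let $\beta_i^\circ$ be $\beta_i$, in the canonical basis, with the entries for which $\lambda_j=0$ set to zero.

**Theorem 2 (Uniform Inference for the Dynamic Common Component).** *Let E1–E4, (4) and (6) hold, and let $\sqrt n/T\to0$.*

*(i) For every $\mathcal B$,*

$$
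\liminf_{n\to\infty}\ \inf_{\mathcal P(\mathcal B)}\mathbb P(\chi_{it}\in I_{it})\ge1-\alpha .
$$

*(ii) The error $\widetilde\chi_{it}-\chi_{it}$ and the length of $I_{it}$ are $O_P(n^{-1/2}+T^{-1/2}\|\Phi\|)$.*

*(iii) Along separated sequences, $\|\Phi\|\to1$, $\widehat\tau_i/\widehat\sigma_{it}\to_P0$ and $(\widetilde\chi_{it}-\chi_{it})/\widehat\sigma_{it}\Rightarrow\mathcal N(0,1)$. Moreover,*

$$
\widetilde\chi_{it}-\chi_{it}=T^{-1/2}g_i'w_t+n^{-1/2}\beta_i^\circ u_t+o_P(\delta), \tag{7}
$$

$$
\widehat\chi_{it}-\widetilde\chi_{it}=\sum_{j:\lambda_j=0}u_{jt}\big(T^{-1/2}g_{ij}+n^{-1/2}c_{ij}\big)+o_P(\delta). \tag{8}
$$

*(iv) Let $\widetilde e^\chi_{it}=\widetilde\chi_{it}-(\widehat\Lambda_i,0,\dots,0)\widehat S_0\widehat W\widehat x_t$. Along separated sequences that satisfy the conditions of Theorem 1(ii), $\frac nT\sum_t(\widetilde e^\chi_{it})^2=o_P(1)$.*

For a fixed $\Gamma_x>0$, the sum in (8) is empty and the two estimators agree to first order. In general, $g_i$, $w_t$ and the entries of $u_t$ are independent in the limit (Lemma 1). So in any joint limit, after division by $\delta$, the difference (8) has conditional mean zero given (7). By Jensen's inequality, the limit law of the corrected estimator has no larger risk than that of least squares under any convex loss.

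Collinearity can even help. Among all coefficient vectors that represent $\chi_{it}$, the vector $\beta_i^\circ$ gives the smallest variance to the second term of (7). With known parameters, the best linear predictor of $\chi_{it}$ from $x_t+n^{-1/2}u_t$ has mean squared error $n^{-1}\sum_j\pi_j\beta_{ij}^2$. Along separated sequences this is $n^{-1}(\|\beta_i^\circ\|^2+o(1))$, which the second term of (7) attains.

### 3.3 The Cost of Uniformity

Call a sequence of intervals, computed from the data without knowledge of $\mathcal B$, *honest* if it satisfies the conclusion of Theorem 2(i) for every $\mathcal B$. Say that it has *standard length* if, for every $\mathcal B$, its length is $O_P(\delta)$ uniformly on $\mathcal P(\mathcal B)$. If the nonzero eigenvalues of $\Gamma_x$ were required to exceed $1/\mathcal B$, Theorem 2 would give both properties whatever the ratio $n/T$. Without that restriction the answer depends on the ratio.

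**Theorem 3 (Existence of Honest Intervals of Standard Length).** *Let $r\ge2$, $p\ge1$ and $\sqrt n/T\to0$. Honest intervals of standard length exist if and only if $n/T$ has no limit point in $(0,\infty)$. More precisely:*

*(i) If there is no such limit point, then (5) has both properties, with $\ell$ as in (4), $\vartheta=\rho^{17/36}$ and $\kappa=\max\{\rho^{1/9},\sqrt{n/(n+T)}\}$.*

*(ii) Let $n/T\to\gamma\in(0,\infty)$. There is a constant $\mathcal B_0$ such that any intervals $J_{it}$ of length $O_P(\delta)$ uniformly on $\mathcal P(\mathcal B_0)$ satisfy*

$$
\lim_{\mathcal B\to\infty}\ \limsup_{n\to\infty}\ \inf_{\mathcal P(\mathcal B)}\mathbb P(\chi_{it}\in J_{it})=0 .
$$

Part (ii) is sharp. By Theorem 2, length $O_P(\delta/\kappa)$ is attainable with $\kappa\to0$ arbitrarily slowly, and with no inflation along separated sequences.

The result is related to those of Gleser and Hwang (1987) and Dufour (1997), where weak identification forces unbounded confidence sets. Here honest intervals do shrink. What fails is adaptation to the unknown bound, and the proof compares two models in the manner of Low (1997).

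## 4 Examples

**Exact collinearity.** Let $q=1$, $p=1$ and $F_t=(\varepsilon_t,\varepsilon_{t-1})'$. Half of the series have $\chi_{it}=F_{1t}$ and the other half have $\chi_{it}=F_{2t}$, so there is no weak common component. Let the $\xi_{it}$ be independent Gaussian white noises. Their variances $\sigma_i^2$ are bounded, bounded away from zero, and average to one in each half.

In the original basis, $\Theta=2I_4$ and the kernel of $\Gamma_x$ is spanned by $(0,1,-1,0)'$. A series in the second half has $\beta_i=(0,1,0,0)$ and $c_i=2\sigma_i^2\beta_i'$. Hence

$$
\|d_i\|^2=(\sigma_i^2-1)^2+o(1).
$$

Let $n/T\to0$. By Theorem 1(ii), the estimated weak common component has total variance asymptotically at least half the cross-sectional variance of the $\sigma_i^2$ in the second half. Heteroskedasticity alone creates it. For a series in that half, the limit variances of $\sqrt n$ times the estimation error are as follows.

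| Estimator of $\chi_{it}$ | Limit variance |
|---|---|
| Static principal components (Bai, 2003) | $2$ |
| Least squares on one lag | $1+\sigma_i^4$ |
| Corrected estimator | $1$ |

The corrected estimator averages the two available measurements of $\varepsilon_{t-1}$. Least squares also fits the noise of series $i$ itself.

**Near collinearity.** Let $r\ge2$ and $p\ge1$, and fix $0<\nu\le1$. Let all $\varepsilon_{kt}$ and $\xi_{jt}$ be independent standard normal, and put

$$
F_{2t}=\sqrt{1-\nu^2/n}\;\varepsilon_{1,t-1}+\frac{\nu}{\sqrt n}\,\varepsilon_{2t},\qquad F_{kt}=\varepsilon_{kt}\quad(k\ne2).
$$

Divide series $2,\dots,n$ into $r$ groups of nearly equal size, with $\chi_{jt}=F_{kt}$ in group $k$. Consider two models for the first series:

$$
\mathbb P_0:\ \chi_{1t}=\varepsilon_{1t},\qquad\qquad \mathbb P_1:\ \chi_{1t}=\varepsilon_{1t}+(\nu n)^{-1/2}\varepsilon_{2t}. \tag{9}
$$

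The added term equals $\nu^{-3/2}\big(F_{2t}-\sqrt{1-\nu^2/n}\,F_{1,t-1}\big)$. For large $n$, therefore, $\mathbb P_1$ belongs to $\mathcal P(\mathcal B)$ for some $\mathcal B$ depending on $\nu$. The model $\mathbb P_0$ belongs to $\mathcal P(\mathcal B_0)$ with $\mathcal B_0$ independent of $\nu$. Both have $\Gamma_x>0$.

For small $\nu$, the added term is a large multiple of $n^{-1/2}$, and the data say almost nothing about its value. Its presence cannot be detected unless $T$ is at least of order $n/\nu$. This explains Theorem 3. If $T\gg n$ the term is detectable, and if $T\ll n$ it is negligible relative to $\delta$. In between it is neither.

## 5 Conclusion

Under E1–E4, the distributed lag approach can be used without a rank condition on the lagged factors, and hence with fewer shocks than factors. Least squares retains its rate. A moment correction removes its spurious weak common component along separated sequences and yields uniformly valid intervals. These can have standard length except when $n$ and $T$ are proportional along a subsequence.

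Our results are asymptotic and keep $r$ and $p$ fixed. We do not treat the finite-sample choice of tuning constants, lag selection, or uniform intervals for $e^\chi_{it}$ itself.

# Appendix

Constants $C$ depend only on $\mathcal B$, $r$ and $p$, and $\|\cdot\|_k$ is the $L^k$ norm. We drop the index $i$ where possible.

Let $H=\widehat{\mathcal K}\Lambda$. By Lemma 2, $H$ is invertible with probability tending to one. Put $\check{\mathcal K}=H^{-1}\widehat{\mathcal K}$, $\check F_t=\check{\mathcal K}y_t$ and $\check\Lambda_i=\widehat\Lambda_iH$. Fitted values and intervals are invariant under a nonsingular transformation of the regressors. We therefore form $\widehat x_t,\widehat\Sigma,\widehat m,\widehat\Theta,\widehat c,\widehat\Omega$ from $\check{\mathcal K}$ and express them in the canonical basis, where $\Theta=I$. Write $\widehat z_t=\Sigma^{-1/2}\widehat x_t$.

## A Proofs of Main Theorems

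**Proof of Theorem 1.** (i) Lemma 3 gives

$$
\Sigma^{1/2}(\widehat\beta-\beta)'=T^{-1/2}g+n^{-1/2}d+O_P(\rho\delta). \tag{A.1}
$$

Insert this in $\widehat\chi_{it}-\chi_{it}=(\widehat\beta-\beta)\Sigma^{1/2}\widehat z_t+\beta(\widehat x_t-x_t)$. By Lemma 2, $\widehat z_t=z_t+O_P(\rho)$ and $\widehat x_t-x_t=n^{-1/2}u_t+O_P(\delta^2)$. Since $g,d,z_t,u_t$ are $O_P(1)$, the claim follows.

(ii) The model also holds with no lags. Apply (A.1) with $p=0$ to all $T+p$ observations. In that case $\Sigma^{-1}$ is bounded and $d=O(n^{-1/2})$, so

$$
\check\Lambda_i-\Lambda_i=O_P(T^{-1/2}+n^{-1}+\rho\delta)=o_P(n^{-1/2}). \tag{A.2}
$$

Return to lag order $p$. Since $\beta\widehat x_t=\Lambda_i\check F_t$, (A.1) gives

$$
\sqrt n\,\widehat e^\chi_{it}=(d+o_P(1))'\widehat z_t-\sqrt n(\check\Lambda_i-\Lambda_i)\check F_t,
$$

where the $o_P(1)$ term does not depend on $t$. Lemma 3(i) and (A.2) yield the first claim.

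The positive part of $\|d_i\|^2-\frac nT\sum_t(\widehat e_{it}^\chi)^2$ is bounded by $C$ and tends to zero in probability uniformly in $i$. Its expectation, averaged over $i$, therefore tends to zero. This proves the second claim.

(iii) Use the models (9). Let $\mathcal G$ be generated by the data and the whole sequence $(\varepsilon_{1s})$, and let $n_2$ be the size of group 2. Under $\mathbb P_1$, given $\mathcal G$, the variable $\varepsilon_{2t}$ is normal with variance

$$
\big(1+n_2\nu^2/n+1/(\nu n)\big)^{-1}\ge1/3\qquad\text{for } n\ge1/\nu .
$$

So $\chi_{1t}$ is conditionally normal with variance at least $1/(3\nu n)$. Bounding its density shows that any interval $J$ computed from the data satisfies, for every $K>0$,

$$
\mathbb P_1(\chi_{1t}\in J)\le\mathbb P_1\big(|J|>K/\sqrt n\big)+K\sqrt\nu . \tag{A.3}
$$

It remains to bound the length of $I^{LS}_{1t}$ by constants that do not depend on $\nu$. The quantities $V,c,\Omega,z_t,g$ depend on the model only through $\Lambda$ and the law of $(F,\xi)$. Under $\mathbb P_1$ we have $\Lambda_1=(1,\sqrt\nu/n,0,\dots,0)$. Hence their bounds in Lemma 1 are uniform in $\nu$.

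For fixed $\nu$, (A.1) and $n=O(T)$ give

$$
\widehat\beta'=\Pi\beta'+(I-\Pi)c+\sqrt{n/T}\,\Psi g+o_P(1).
$$

Let $\beta^0$ be the coefficient vector that represents $F_{1t}$. Then

$$
\Pi\beta'=\Sigma^{-1}\mathbb E[x_t\chi_{1t}]=\Pi\beta^{0\prime}+(\nu n)^{-1/2}\Sigma^{-1}\mathbb E[x_t\varepsilon_{2t}].
$$

Since $\|\Sigma^{-1}\|\le n$ and $\|\mathbb E[x_t\varepsilon_{2t}]\|\le\|V\|\nu/\sqrt n$, this is bounded uniformly in $\nu$. Lemmas 3 and 4 now give

$$
\sqrt n\,|I^{LS}_{1t}|\le C_1(1+\|z_t\|+\|g\|)+o_P(1),
$$

with $C_1$ independent of $\nu$. By (A.3) and Chebyshev's inequality, the upper limit of the coverage is at most $C_2/K^2+K\sqrt\nu$, with $C_2$ independent of $\nu$. Choose $K$ large and then $\nu$ small. ∎

**Proof of Theorem 2.** *Step 1: the coefficients.* Let $D=\Pi+\kappa(I-\Pi)$, so that $\kappa I\le D\le I$ and $\Phi=\Pi D^{-2}$. By Lemmas 3 and 4,

$$
\widehat D:=\Sigma^{-1/2}\widehat S_\kappa\Sigma^{-1/2}=I-(1-\kappa)\Psi\widehat\Theta\Psi+O_P(\rho)=D+O_P(\sqrt\vartheta).
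$$

By (6), $\widehat D^{-1}=D^{-1}+O_P(\sqrt\vartheta/\kappa^2)=D^{-1}+o_P(1)$. As $\widehat S_0=\widehat S_\kappa-\kappa\widehat\Theta/n$,

$$
\Sigma^{1/2}\widehat W\Sigma^{1/2}=\widehat D^{-1}-\kappa\widehat D^{-1}\Psi\widehat\Theta\Psi\widehat D^{-1}=\Phi+o_P(1). \tag{A.4}
$$

Put $\widehat N=\kappa\widehat D^{-1}\Psi\widehat\Theta$ and $N=\kappa D^{-1}\Psi$. Then $\|N\|\le1$, $\widehat N=N+o_P(1)$ and $\widehat W\widehat S_0=(I-\Psi\widehat N)^2$. Define $\beta^{\kappa\prime}=(I-\Psi N)^2\beta'$, that is,

$$
\beta_j^\kappa=\beta_j\Big(\frac{n\lambda_j}{n\lambda_j+\kappa}\Big)^2 .
$$

We have $\Sigma^{1/2}(\widehat W\widehat S_0-I)=-n^{-1/2}\widehat N(2I-\Psi\widehat N)$, and therefore

$$
\Sigma^{1/2}(\widehat W\widehat S_0\beta'-\beta^{\kappa\prime})=o_P(n^{-1/2}).
$$

Next, by Lemmas 3 and 4,

$$
\Sigma^{-1/2}\big(\widehat m-\widehat c/n-\widehat S_0\beta'\big)=\Sigma^{-1/2}(\widehat m-\widehat\Sigma\beta')-n^{-1/2}\Psi(\widehat c-\widehat\Theta\beta')=T^{-1/2}g+O_P(\sqrt\vartheta\,\delta). \tag{A.5}
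$$

Combining these, and using $\|\Phi\|\sqrt\vartheta\to0$, we obtain

$$
\Sigma^{1/2}(\widetilde\beta-\beta^\kappa)'=T^{-1/2}\Phi g+o_P(\delta). \tag{A.6}
$$

*Step 2: the fitted value.* For every $j$,

$$
|\beta_j-\beta_j^\kappa|\sqrt{\lambda_j}\le|\beta_j|\frac{2\kappa\sqrt{\lambda_j}}{n\lambda_j+\kappa}\le|\beta_j|\sqrt{\kappa/n}.
$$

Hence $\|(\beta^\kappa-\beta)x_t\|_2\le C\sqrt{\kappa/n}$, which is $o(\delta)$ by (6). With E4, this also gives $\|\beta^\kappa\|\ge1/C$ for large $n$. By (A.6), Lemma 2 and $\rho/\kappa\to0$,

$$
\widetilde\chi_{it}-\chi_{it}=T^{-1/2}g'\Phi z_t+n^{-1/2}\beta^\kappa u_t+o_P(\delta). \tag{A.7}
$$

With $\Omega$ as in Lemma 1, put

$$
h_1=T^{-1/2}\Omega^{1/2}\Phi\Pi^{1/2}w_t,\qquad h_2=n^{-1/2}\beta^{\kappa\prime},\qquad Q=T^{-1/2}\Omega^{1/2}\Phi\Psi,
$$

and $f(G,U)=h_1'G+h_2'U+G'QU$. By (3), the leading term of (A.7) is $f(\Omega^{-1/2}g,u_t)$. At this point the two blocks of the gradient of $f$ are

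$$
T^{-1/2}\Omega^{1/2}\Phi z_t\qquad\text{and}\qquad n^{-1/2}\beta^{\kappa\prime}+T^{-1/2}\Psi\Phi g=n^{-1/2}\widetilde\beta'+o_P(\delta).
$$

Let $\delta_*=n^{-1/2}+T^{-1/2}\|\Phi\|$. Since $\Phi\ge\Pi$ and $\max_j\pi_j\to1$, we have $\delta_*\ge\delta/2$ eventually. Lemma 4 and (A.4) now give

$$
\widetilde\chi_{it}-\chi_{it}=f+o_P(\delta_*),\qquad \widehat\sigma_{it}=\|\nabla f\|+o_P(\delta_*),\qquad \widehat\tau_i=\|Q\|+o_P(\delta_*). \tag{A.8}
$$

This proves (ii).

*Step 3: coverage.* Take any sequence from $\mathcal P(\mathcal B)$ and any subsequence. Pass to a further subsequence along which Lemma 1(iv) applies and the bounded quantities $\Omega$, $\Pi$, $\beta^\kappa$, $n^{-1/2}/\delta_*$ and $T^{-1/2}\Phi/\delta_*$ converge. Then $(h_1,h_2,Q)/\delta_*$ converges in law, jointly with $(\Omega^{-1/2}g,u_t)$. Its limit $(\bar h_1,\bar h_2,\bar Q)$ is independent of the standard normal limit $(G,U)$.

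The limiting coefficients are almost surely not all zero. If $n^{-1/2}/\delta_*$ has a positive limit, then $\bar h_2\ne0$. Otherwise $T^{-1/2}\Phi_{jj}/\delta_*\to1$ for some $j$. If $\lim\pi_j<1$, then $\bar Q\ne0$. If $\pi_j\to1$, then $\bar h_1\neq0$ almost surely, because $w_{jt}$ has a uniformly bounded density.

Let $\bar f$ be the function with the limiting coefficients, and let $0<\zeta'<\zeta$. We have just seen that $\|\nabla\bar f\|+\|\bar Q\|>0$ almost surely. By (A.8) and the portmanteau theorem,

$$
\liminf\mathbb P(\chi_{it}\in I_{it})\ge\mathbb P\Big(|\bar f|<\zeta\|\nabla\bar f\|+\tfrac{\zeta^2}2\|\bar Q\|\Big)\ge\mathbb P\Big(|\bar f|\le\zeta'\|\nabla\bar f\|+\tfrac{\zeta'^2}2\|\bar Q\|\Big).
$$

By Lemma 5, applied conditionally on $\bar h_1$, the last probability is at least $\mathbb P(|\mathcal N(0,1)|\le\zeta')$. Letting $\zeta'\uparrow\zeta$ proves (i).

*Step 4: separated sequences.* If $\lambda_j>0$, then $\pi_j$ and $\Phi_{jj}$ tend to one, while $\Psi_{jj}$, $d_j$ and $\beta_j^\kappa-\beta_j$ tend to zero. If $\lambda_j=0$, then $\Phi_{jj}=\beta_j^\kappa=0$, $z_{jt}=u_{jt}$ and $d_j=c_j-\beta_j$. So (A.7) becomes (7), and subtracting it from Theorem 1(i) gives (8).

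Also $\Phi\Psi\to0$, so $\bar Q=0$ in Step 3. Then $\bar f$ is linear and almost surely nonzero, and $\bar f/\|\nabla\bar f\|$ is standard normal. With (A.8), this proves (iii).

For (iv), let $\check\beta$ be $(\check\Lambda_i,0,\dots,0)$ expressed in the canonical basis. Then

$$
\widetilde e_{it}^\chi=\widehat z_t'\,\big(\Sigma^{1/2}\widehat W\Sigma^{1/2}\big)\,\Sigma^{-1/2}\big(\widehat m-\widehat c/n-\widehat S_0\check\beta'\big).
$$

The middle matrix is $O_P(1)$ by (A.4). The vector that follows it is $o_P(n^{-1/2})$, by (A.2), (A.5) and $\Sigma^{-1/2}\widehat S_0=O_P(1)$. Lemma 3(i) completes the proof. ∎

**Proof of Theorem 3.** (i) By assumption, the only possible limit points of $n/(n+T)$ are $0$ and $1$. Hence $\kappa T/(n+T)\to0$, and (4) and (6) hold. Moreover, $T^{-1/2}/\kappa\le(1/n+1/T)^{1/2}\le\delta$. Now apply Theorem 2(i) and (ii).

(ii) Use the models (9). The sequence $(\varepsilon_{1s})$ and series $2,\dots,n$ have the same joint law under both. Given these variables, the $\varepsilon_{2s}$ are independent normal with variance $v=(1+n_2\nu^2/n)^{-1}$. Their conditional means $\bar\varepsilon_s$ satisfy $\mathbb E\bar\varepsilon_s^2=1-v\le\nu^2$.

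The variables $y_{1s}-\varepsilon_{1s}$ are then conditionally independent. Their law is $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N\big((\nu n)^{-1/2}\bar\varepsilon_s,\,1+v/(\nu n)\big)$ under $\mathbb P_1$. Using $x-\log(1+x)\le x^2/2$, the Kullback–Leibler divergence of the data under $\mathbb P_1$ from the data under $\mathbb P_0$ is at most

$$
(T+p)\Big(\frac{\nu}{2n}+\frac{1}{4\nu^2n^2}\Big)\to\frac{\nu}{2\gamma}.
$$

Given $\epsilon>0$, choose $K$ with $\limsup_n\sup_{\mathcal P(\mathcal B_0)}\mathbb P(|J_{it}|>K/\sqrt n)\le\epsilon$. This $K$ does not depend on $\nu$. Pinsker's inequality and (A.3) give

$$
\limsup_n\mathbb P_1(\chi_{1t}\in J_{1t})\le\epsilon+\sqrt{\nu/(4\gamma)}+K\sqrt\nu ,
$$

which is less than $2\epsilon$ for small $\nu$. This proves (ii). Applying it along a subsequence gives the "only if" statement. ∎

## B Auxiliary Lemmas

Let $\omega_s=(\varepsilon_s',\eta_s')'$. Call a scalar process $v_s=\sum_{k\ge0}\psi_k'\omega_{s-k}$ *tame* if $\|\psi_k\|\le Ce^{-k/C}$.

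**Lemma 1 (Moments and Limits).** *Under E1–E3:*

*(i) Each $\xi_{js}$ is tame, as is each entry of $u_s$ and $z_s$. So is every linear combination of the entries of $x_s$ with variance at most $C$. Under E4, such a combination with variance one has a density bounded by $C$.*

*(ii) If $v_s$ is tame and $h$ is deterministic, then $\|\sum_sh_sv_s\|_{16}\le C\|h\|$. If $X_s$ is a product of $k\in\{2,4\}$ tame processes at arbitrary lags, then $\|\sum_{s=1}^T(X_s-\mathbb EX_s)\|_{16/k}\le C\sqrt T$.*

*(iii) $\Theta$, $\Theta^{-1}$ and all $c_j$ are bounded. For large $n$, so are $\Omega:=\sum_h\operatorname{Cov}(z_s\xi_{is},z_{s-h}\xi_{i,s-h})$ and $\Omega^{-1}$.*

*(iv) Every subsequence has a further subsequence along which $(\Omega^{-1/2}g,u_t,w_t)$ converges in law to a triple of independent vectors. The first two are standard normal.*

**Proof.** (i) A linear combination of the entries of $x_s$ has the form $a(L)^{-1}\tilde b(L)\varepsilon_s$ with $\deg\tilde b\le\mathcal B+p$. On the unit circle $|a|\le2^{\mathcal B}$. By Parseval's identity, the coefficients of $\tilde b$ are at most $2^{\mathcal B}$ times the standard deviation of the combination. The coefficients of $1/a$ are at most $Ce^{-k/C}$. This gives tameness, whatever the eigenvalues of $\Gamma_x$.

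If the variance is one, then $\sum\|\psi_k\|^2=1$ and $\sum\|\psi_k\|\le C$. So some $\|\psi_k\|\ge1/C$, and the density bound follows from E4 and independence. The other processes are tame by E3(i), $\|\sqrt n\mathcal K\|\le C$ and (3).

(ii) The first bound follows from the Marcinkiewicz–Zygmund inequality for each lag $k$ and the triangle inequality over $k$.

For the second we use the coupling argument of Wu (2005). Let $\theta_l$ be the $L^{16/k}$ norm of the change in $X_s$ when $\omega_{s-l}$ is replaced by an independent copy. Hölder's inequality gives $\sum_l\theta_l\le C$. Write $X_s-\mathbb EX_s$ as the sum over $l$ of its martingale differences at times $s-l$. These have norms at most $\theta_l$. Burkholder's inequality for each $l$ gives the bound $C\sqrt T\sum_l\theta_l$.

(iii) The singular values of $\sqrt n\mathcal K$ lie in $[1/C,C]$, so E3(i) and (ii) bound $\Theta$ and $\Theta^{-1}$. The entries of $\sqrt n\mathcal K$ are $O(n^{-1/2})$. Hence the coefficient of any single $\eta_{j,s-k}$ in $u_s$ or $z_s$ is $O(n^{-1/2}e^{-k/C})$. The coefficients of $\eta_{s-k}$ in $\xi_{is}$ have absolute sum $O(e^{-k/C})$. This bounds $c_i$, and likewise every $c_j$.

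The same estimates and the fourth cumulant formula give

$$
\operatorname{Cov}(z_s\xi_{is},z_{s-h}\xi_{i,s-h})=\mathbb E[z_sz_{s-h}']\,\mathbb E[\xi_{is}\xi_{i,s-h}]+O(n^{-1}e^{-|h|/C}).
$$

By Parseval's identity, E3(i), E3(ii) and $\mathbb E[z_sz_s']=I$, the sum over $h$ of the first term lies between $I/\mathcal B$ and $CI$.

(iv) Truncate all filters at lag $K$. By the proof of (ii), this changes $(g,u_t,w_t)$ by $O(Ke^{-K/C})$ in $L^2$. Deleting the summands of $g$ with $|s-t|\le K$ changes it by $O(K/\sqrt T)$. The remaining sum is independent of the truncated $(u_t,w_t)$. Its summands are $K$-dependent with bounded eighth moments, so it satisfies the central limit theorem along subsequences.

Letting $K\to\infty$ after a diagonal argument gives the normal limit of $\Omega^{-1/2}g$ and its independence from the rest. Finally, $u_t$ is independent of the tight vector $w_t$. It is asymptotically standard normal by Lyapunov's theorem and the coefficient bound in (iii). ∎

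**Lemma 2 (Principal Components).** *Under E1–E3, $H$ and $H^{-1}$ are $O_P(1)$, and:*

*(i) $\widehat x_s=x_s+n^{-1/2}u_s+R_s$ with $\|R_s\|\le O_P(\delta^2)\,\varpi_s$. The $O_P$ factor does not depend on $s$, and $\|\varpi_s\|_8\le C$.*

*(ii) $T^{-1}\sum_sR_s\xi_{is}=O_P(\delta^3)$.*

*(iii) $\sqrt n\|\check{\mathcal K}-\mathcal K\|=O_P(\delta)$, and the largest column norm of $n(\check{\mathcal K}-\mathcal K)$ is $O_P(\sqrt\rho)$.*

**Proof.** Write the $T_1=T+p$ observations as $Y=F\Lambda'+E$, with $E=E^\chi+\Xi$ and rows $e_s'=(e_s^\chi+\xi_s)'$. By Latała (2005), a $T_1\times n$ matrix of independent centred entries with bounded fourth moments has expected norm at most $C(\sqrt n+\sqrt{T_1})$. Applying this to each lag in E3, and using E2 for $E^\chi$, we get

$$
\|\Xi\|+\|E\|=O_P(\sqrt{nT}\,\delta).
$$

Let $\widehat M=\widehat\Lambda'\widehat\Lambda/n$. Recall that $\widehat F'\widehat F/T_1=I$, $\widehat\Lambda=Y'\widehat F/T_1$ and $\widehat{\mathcal K}=\widehat M^{-1}\widehat\Lambda'/n$. By Weyl's inequality, $\widehat M$ and $\widehat M^{-1}$ are $O_P(1)$. Thus $H=O_P(1)$ and $\|\widehat F-FH'\|=\|E\widehat{\mathcal K}'\|=O_P(\sqrt T\delta)$. It follows that $HH'=I+o_P(1)$.

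Let $M=I_n-\Lambda\mathcal K$. Since $\check{\mathcal K}\Lambda=I$ and $YM=EM$,

$$
\check{\mathcal K}-\mathcal K=\check{\mathcal K}M=\frac{1}{nT_1}\,\mathcal J\check F'EM,\qquad \mathcal J=H^{-1}\widehat M^{-1}H=O_P(1). \tag{B.1}
$$

This gives the first claim of (iii). Because $\|E\mathcal K'\|=O_P(\sqrt{T/n})$ and $\rho\to0$, it also gives $\|\check F-F\|=\|E\check{\mathcal K}'\|=O_P(\sqrt{T/n})$.

Write $\check F'E=F'\Xi+\Delta$ with $\Delta=F'E^\chi+(\check F-F)'E$. By (2) and Lemma 1, $\mathbb E\|F'E^\chi\|^2\le CT\,\mathbb E\|e_s^\chi\|^2$. Hence $\|\Delta\|=O_P(T\delta)$. The blocks of $R_s$ are lags of

$$
\check F_s-F_s-\mathcal K\xi_s=\mathcal Ke_s^\chi+\frac{\mathcal J}{nT_1}\big(F'\Xi M\xi_s+F'\Xi Me_s^\chi+\Delta Me_s\big). \tag{B.2}
$$

The entries of $n\mathcal Ke_s^\chi$ are tame by E2. Since $F$ is independent of $\Xi$, Lemma 1(ii) gives $\|F'\Xi M\xi_s\|\le\varpi_s'\|\Xi\|\|\xi_s\|$ with $\|\varpi_s'\|_{16}\le C$. Bounding the last two terms of (B.2) by products of norms proves (i), with $\varpi_s$ the sum over lags $0,\dots,p$ of

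$$
n\|\mathcal Ke_s^\chi\|+\varpi_s'\|\xi_s\|/\sqrt n+\|e_s^\chi\|+\|e_s\|/\sqrt n .
$$

For (ii), multiply (B.2) by $v_s$ and sum, where $v$ is the appropriately shifted series $\xi_{i\cdot}$, padded with zeros. We have $\|v\|=O_P(\sqrt T)$. Conditioning on $\Xi$, Lemma 1(ii) gives

$$
\|E^{\chi\prime}v\|+n\|\mathcal KE^{\chi\prime}v\|=O_P(\sqrt T),\qquad \|F'\Xi M\Xi'v\|=O_P(\|\Xi\|^2\|v\|).
$$

After division by $T$, the four terms of (B.2) therefore contribute

$$
O_P\big(n^{-1}T^{-1/2}\big),\quad O_P\big(\delta^2T^{-1/2}\big),\quad O_P\big(\delta(nT)^{-1/2}\big),\quad O_P\big(\delta^2n^{-1/2}\big).
$$

Each is $O_P(\delta^3)$.

For the last claim we use the following consequence of Lemma 1(ii) and a union bound. For any $O(n^2)$ products $X_s$ of two tame processes,

$$
\max\Big|\frac1T\sum_s(X_s-\mathbb EX_s)\Big|=O_P(n^{1/4}T^{-1/2})=O_P(\sqrt\rho). \tag{B.3}
$$

The $j$-th column of $EM$ is $e^j-E\mathcal K'\Lambda_j'$, where $e^j$ is the $j$-th column of $E$. By (B.3), $\max_j\|F'e^j\|/T=O_P(\sqrt\rho)$ and $\max_j\|e^j\|=O_P(\sqrt T)$. The terms $(\check F-F)'e^j/T$ and $\check F'E\mathcal K'\Lambda_j'/T$ are then $O_P(n^{-1/2})$ uniformly in $j$. Now use (B.1). ∎

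**Lemma 3 (Standardised Sample Moments).** *Under E1–E3:*

*(i) $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}=I+O_P(\rho)$;*

*(ii) $\Sigma^{-1/2}(\widehat m-\widehat\Sigma\beta')=T^{-1/2}g+n^{-1/2}d+O_P(\rho\delta)$.*

**Proof.** As $\|\Sigma^{-1/2}\|\le\sqrt n$, Lemma 2 gives $\|\widehat z_s-z_s\|\le O_P(\rho)\varpi_s$. With Lemma 1(ii), this proves (i).

The left side of (ii) equals $T^{-1}\sum_s\widehat z_s(\xi_{is}-n^{-1/2}\beta u_s-\beta R_s)$. By Lemma 2(ii) and $\mathbb E[z_s\xi_{is}]=n^{-1/2}\Psi c$,

$$
\frac1T\sum_s\widehat z_s\xi_{is}=T^{-1/2}g+n^{-1/2}\Psi c+O_P(\sqrt n\,\delta^3).
$$

Furthermore, $T^{-1}\sum_s\widehat z_su_s'=\Psi+O_P(\rho)$ and $T^{-1}\sum_s\widehat z_sR_s'=O_P(\delta^2)$. Adding the three terms proves (ii). ∎

**Lemma 4 (Variance Estimators).** *Under E1–E3 and (4),*

$$
\widehat\Theta=I+O_P(\sqrt\vartheta),\qquad \widehat c=c+O_P(\sqrt\vartheta),\qquad \Sigma^{-1/2}\widehat\Omega\Sigma^{-1/2}=\Omega+o_P(1).
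$$

**Proof.** Let $X$ and $\widehat X$ have rows $x_s'$ and $\widehat x_s'$, and let $\widehat P$ project on the columns of $\widehat X$. The residual vector of series $j$ satisfies

$$
\widehat\xi^j-\xi^j=(I-\widehat P)(X-\widehat X)\beta_j'-\widehat P\xi^j .
$$

The first term is $O_P(\sqrt{T/n})$ uniformly in $j$. By Lemma 3(i), $T^{-1/2}\|\widehat P\xi^j\|\le O_P(1)\|T^{-1}\sum_s\widehat z_s\xi_{js}\|$. By (B.3), Lemma 2(i) and $\mathbb E[z_s\xi_{js}]=O(n^{-1/2})$, this is $O_P(\sqrt\rho)$ uniformly in $j$. Using (B.3) again, all residual autocovariances at lags $|h|\le p$ have error $O_P(\sqrt\rho)$, uniformly over the entries.

We now argue as in Bickel and Levina (2008). With probability tending to one, all these errors are at most $\vartheta/2$. A thresholded entry with true value $x$ then has error at most $\min(|x|,2\vartheta)\le\sqrt{2\vartheta|x|}$. By E3(iii), the absolute row and column sums of $\widetilde\Gamma_\xi(h)-\Gamma_\xi(h)$ are $O_P(\sqrt\vartheta)$, and hence so is its spectral norm. The first claim of Lemma 2(iii) gives the result for $\widehat\Theta$. The second claim and the boundedness of the columns of $n\mathcal K$ give the result for $\widehat c$.

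For $\widehat\Omega$, put $\upsilon_s=z_s\xi_{is}-\mathbb E[z_s\xi_{is}]$. The Bartlett estimator formed from $\upsilon_s$ has mean $\Omega+O(1/\ell)$. By Lemma 1(ii), it differs from its mean by $O_P(\ell/\sqrt T)=o_P(1)$.

By Lemmas 2 and 3, the empirical $L^4$ norms of $\widehat z_s-z_s$ and $\widehat\xi_{is}-\xi_{is}$ are $O_P(\rho)$. Therefore

$$
\frac1T\sum_s\|\widehat z_s\widehat\xi_{is}-\upsilon_s\|^2=O_P(\rho^2).
$$

The matrix of Bartlett weights is positive semidefinite with norm at most $\ell$. So replacing $\upsilon_s$ by $\widehat z_s\widehat\xi_{is}$ changes the estimator by $O_P(\sqrt\ell\rho)=o_P(1)$. ∎

The last lemma is a tool of the kind developed by Andrews and Mikusheva (2016) and Bei and Navjeevan (2026), who bound the Gaussian measure of a neighbourhood of a curved set. The latter show that the $\chi_1^2$ critical value is valid for a product of two scalar means. We prove the form that we need, to keep the paper self-contained.

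**Lemma 5 (A Gaussian Bound).** *Let $G$ and $U$ be independent standard normal vectors, and let $f(G,U)=h_1'G+h_2'U+G'QU$ with deterministic coefficients. For every $\zeta>0$,*

$$
\mathbb P\Big(|f|\le\zeta\|\nabla f\|+\tfrac{\zeta^2}{2}\|Q\|\Big)\ge\mathbb P\big(|\mathcal N(0,1)|\le\zeta\big).
$$

**Proof.** Write $U=Z_2v_2+U^\perp$, where $v_2$ is a unit vector parallel to $h_2$ and $U^\perp$ is orthogonal to it. Next write $G=Z_1v_1+G^\perp$ in the same way, with $v_1$ parallel to $h_1+QU^\perp$. Given $(U^\perp,G^\perp)$, the pair $Z=(Z_1,Z_2)'$ is standard normal, and

$$
f=h'Z+(v_1'Qv_2)Z_1Z_2
$$

for a fixed $h\in\mathbb R^2$. Restriction to this plane does not increase the norm of the gradient, and $|v_1'Qv_2|\le\|Q\|$. The linear case is immediate. After rescaling, it thus suffices to treat $f(Z)=h'Z+Z_1Z_2$ and the set

$$
\mathcal A=\{|f|\le\zeta\|\nabla f\|+\zeta^2/2\}.
$$

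By Taylor's formula, $\mathcal A$ contains every point within distance $\zeta$ of a zero of $f$. In particular, it contains the disc of radius $\zeta$ about the origin. For $R>\zeta$, put $\theta=\arcsin(\zeta/R)$ and $R_0=R\cos\theta$. The strip $|Z_1|\le\zeta$ meets the circle of radius $R$ in a total angle of $4\theta$. By rotational invariance, it suffices to show that $\mathcal A$ covers at least this angle.

A zero of $f$ at radius $R_0$ and angle $\varphi$ is within distance $\zeta$ of the whole arc $[\varphi-\theta,\varphi+\theta]$ at radius $R$. So it is enough to find two zeros at radius $R_0$ whose angular distance is at least $2\theta$. On that circle, for some $\varphi_0$,

$$
f/R_0=\|h\|\cos(\varphi-\varphi_0)+(R_0/2)\sin2\varphi .
$$

*Case $\|h\|\ge R/2$.* The function is positive for $|\varphi-\varphi_0|<\theta$ and negative on the opposite arc. Each of the two remaining closed arcs contains a zero, and these zeros are at least $2\theta$ apart.

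*Case $\theta\le\pi/3$.* The values at $\varphi$, $\varphi+2\pi/3$ and $\varphi+4\pi/3$ sum to zero. Hence there is a zero $\varphi_1$, and another in $[\varphi_1+2\pi/3,\varphi_1+4\pi/3]$. Their distance is at least $2\pi/3\ge2\theta$.

*Remaining case.* Here $\|h\|<R/2$ and $R<2\zeta/\sqrt3$. On the circle of radius $R$, we have $\|\nabla f\|\le\|h\|+R<\sqrt3\zeta$. Since $f=(h_1+Z_2)(h_2+Z_1)-h_1h_2$, where now $h=(h_1,h_2)'$,

$$
|f|\le\tfrac12\|\nabla f\|^2+\tfrac12\|h\|^2\le\zeta\|\nabla f\|+\zeta^2/6 .
$$

So the whole circle lies in $\mathcal A$. ∎
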